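\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\title{Approximate Homogeneity Pursuit: Polynomial Time for Many Normal
Responses, a Statistical Query Barrier for Rare Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneity pursuit pools responses whose coefficient columns lie near $K$
unknown centers. We study whether its statistical gain can be realized
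efficiently when the columns in a group are only approximately equal, and find
that the answer depends on the response type. For independent normal responses
with known variance, once their number exceeds a fixed polynomial in $K$ and the
dimension $d$, a polynomial-time estimator has risk of the order of the
within-group dispersion plus $\log(Kd)$ per response. This holds for every
coefficient matrix, without separation. For Poisson, binomial, Bernoulli and
negative binomial responses, we prove that no such guarantee is possible in the
statistical query model. With $n$ rare counts per response, a saturated design
and $K=n$, every column can be within $o(1)$ of its center in Kullback--Leibler
divergence, and yet an estimator of polynomial query complexity has Hellinger
risk $n^{\Omega(1)}$ per response, where $O(\log n)$ is statistically
attainable. In the Poisson case, the same problem with the $o(1)$ deviations
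removed is solvable in polynomial time.
\end{abstract}

\section{Introduction}

A regression with many responses can be estimated well only by sharing
information among them. Reduced-rank and row-sparse models do so through a
common subspace or support \citep{BSW}. Homogeneity pursuit \citep{KFW} does so
by merging parameters, and in its multi-response form it merges columns of the
coefficient matrix \citep{PS}. The potential gain is large: after $K$ centers
have been learned, a response costs about $\log K$ instead of the number of its
coefficients.

Columns are rarely exactly equal in applications. \citet{DXG} therefore study
generalized linear models in which the $K$-means dispersion of the columns is at
most $\gamma$. They formulate normal, Bernoulli and Poisson responses together
and apply their method to the locations of tree species. Their error bound
concerns the global solution of a nonconvex problem that contains $K$-means,
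whereas their algorithmic theorem says that each iteration decreases the
objective. Two questions remain. Can an efficient estimator benefit from
approximate homogeneity? Is the answer the same for all response types?

The strongest efficient methods concern exact groups with normal or similarly
regular noise. \citet{LL} cluster at separation $(\log K)^{1/2+c}$. \citet{DK}
reach $\sqrt{\log K}$ when all distances between centers are comparable.
\citet{DD} estimate the density of any $K$-component spherical normal location
mixture in polynomial time. These methods use moment matrices of rank at most
$K$, a property that within-group variation destroys. Among methods that
tolerate arbitrary columns, averaging after pairwise distance tests resolves
squared distances of order $\sqrt d$ in dimension $d$ \citep{MFB}, and list
decoding needs quasi-polynomial time to reach $\log K$ \citep{DKS18}. On the
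negative side, there is low-degree evidence that polynomially many responses in
$K$ and $d$ are necessary \citep{EGV,CVa,CVb}, and there are superpolynomial
query lower bounds for density estimation of binary product mixtures \citep{CM}.
None of these lower bounds concerns Poisson responses or the effect of $\gamma$.

We make two contributions. First, we construct a polynomial-time estimator whose
error for almost every column is of the order of the distance to its $(m/K)$-th
nearest column, plus a logarithmic term. Nothing is assumed about the columns.
We need $m$ independent responses, with $m$ at least a polynomial in $K$ and
$d$, each of which can be split into logarithmically many unbiased copies with a
known variance bound. Normal responses with known variance can always be split
in this way. Second, we show that for rare counts under a saturated design,
approximate homogeneity is superpolynomially hard for statistical query
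estimators. The deviations from the centers that cause the hardness are too
small to be detected in any single response. For Poisson responses, our own
estimator solves the problem when these deviations are removed. Exact
homogeneity is therefore not a reliable computational proxy for approximate
homogeneity.

Several ingredients are borrowed. Successive projection of tensor powers is due
to \citet{LL}, and \citet{BBK} control such projections by a trace bound instead
of a rank bound. Discarding observations with a large test statistic is common
in robust estimation \citep{DKS18}. Our addition is a test that forces the trace
to grow only like the square root of the retained dimension, whatever the
columns are. The lower bound follows the moment-matching approach of
\citet{DKS17}. It uses randomly flipped codewords as in \citet{CVb}, a passage
from almost to exact limited independence in the spirit of \citet{AGM}, and
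polynomial approximation of count mixtures as in \citet{WY}. Our addition is to
carry out that passage inside the model, by a negligible change of each column.

Section~\ref{sec:model} describes the model, the estimator and the query model.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc}
discusses their limits. All proofs are in the appendices.

\smallskip
\noindent\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm,
$\norm{\cdot}_1$ for the $\ell_1$ norm, and $\norm{\cdot}_F$ and
$\norm{\cdot}_{\rm op}$ for the Frobenius and operator norms. The Kronecker
product is $\otimes$, and $\preceq$ is the positive semidefinite order. For a
vector $s$ and an index set $S$, put $s_S=\prod_{i\in S}s_i$. Positive constants
$c$ and $C$ may change between appearances. Running time counts real arithmetic
operations, with symmetric eigendecompositions and standard random variates
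available at polynomial cost.

\section{Problem Formulation}\label{sec:model}

\subsection{Basic model setups}

\subsubsection{Generalized linear model}

The response matrix $\mathbf Y\in\R^{n\times m}$ has independent entries from an
exponential family, with natural parameters
$\boldsymbol\Theta=\mathbf{ZA}+\mathbf{XB}$. The matrix $\mathbf A$ is
unrestricted, and homogeneity concerns the columns $\beta_j$ of $\mathbf B$. The
dispersion of a matrix $\mathbf M=[\mu_1,\dots,\mu_m]$ is
\[
 \gamma_K(\mathbf M)=\min_{c_1,\dots,c_K}\sum_{j=1}^m\min_{g\le K}\norm{\mu_j-c_g}^2 .
\]
Its column-wise counterpart is the neighborhood radius
\[
 \rho_j(K)=\min\big\{\rho\ge0:\ \#\{l:\norm{\mu_l-\mu_j}\le\rho\}\ge m/K\big\}.
\]

A \emph{count family} has probabilities
\begin{equation}\label{eq:count}
 f_h(y)=\frac{w_yh^y}{\sum_{u\ge0}w_uh^u},\qquad y=0,1,2,\dots,
\end{equation}
where $w_y\ge0$, $w_0,w_1>0$, and the series converges near zero. Its natural
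parameter is $\theta=\log h$. The Poisson, Bernoulli, binomial and negative
binomial families have this form. With $H^2(f,f')=\sum_y(\sqrt{f(y)}-\sqrt{f'(y)})^2$,
the loss for a column $\theta\in\R^n$ of $\boldsymbol\Theta$ is
\[
 \cL(\theta,\widehat\theta)=\sum_{i=1}^nH^2\big(f_{\exp\theta_i},f_{\exp\widehat\theta_i}\big).
\]
Since $H^2$ is at most the Kullback--Leibler divergence, lower bounds for $\cL$
also apply to the deviance.

\subsubsection{Views of a response}

We call $x_j^1,\dots,x_j^L\in\R^d$ \emph{views of response $j$ at noise level
$\sigma$} if they are computed from column $j$ of $\mathbf Y$ and auxiliary
randomness, are independent, and satisfy
\[
 \E x_j^\ell=\mu_j,\qquad \operatorname{Cov}(x_j^\ell)\preceq L\sigma^2I_d .
\]
The target is $\mathbf M=[\mu_1,\dots,\mu_m]$. The first two examples below are
instances of data thinning \citep{NDGW} and are available for every $L$.

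\emph{Normal responses with variance $\sigma^2$.} Let the $d$ columns of
$\mathbf U$ be an orthonormal basis for the column space of $\mathbf X$ after
$\mathbf Z$ is projected out. Put $\mu_j=\mathbf U^\top\mathbf X\beta_j$, so that
squared error in $\mu_j$ is prediction error after adjustment for $\mathbf Z$,
and $\gamma_K(\mathbf M)\le\norm{\mathbf X}_{\rm op}^2\gamma_K(\mathbf B)$. If
$y_j$ is the $j$-th response and $g^1,\dots,g^L$ are independent standard normal
vectors with average $\bar g$, then
$x_j^\ell=\mathbf U^\top y_j+\sigma\sqrt L(g^\ell-\bar g)$ are views.

\emph{Poisson responses with means at most $\sigma^2$.} Split each count
uniformly at random among $L$ bins, and multiply by $L$. Here $d=n$ and $\mu_j$
is the mean vector.

\emph{Replicated designs.} If each of $d$ design points is repeated $L$ times,
the replicates are views for any response type with variances at most
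$L\sigma^2$.

\subsection{Homogeneity pursuit with a learned neighbor graph}\label{sec:alg}

The estimator averages the responses that a test accepts as neighbors. Fix an
integer $t\ge2$ with $2^t\ge d$, and put
\[
 L=4t,\qquad D=2^{23t},\qquad N=2^{72t},\qquad R_0=\sigma\sqrt{2L}.
\]
We have not optimized these constants. A separate test is trained at each scale
$R\in\{R_0,2R_0,\dots,2^tR_0\}$. For a pair of responses $(i,j)$, its input
consists of $X^\ell=(x_j^\ell-x_i^\ell)/R$. These vectors have mean
$x=(\mu_j-\mu_i)/R$ and covariance at most $I_d$.

\smallskip\noindent\textbf{(a) Features.}
Let $D_0=1$ and $D_s=\min(D,D_{s-1}d)$. Given matrices
$W_s\in\R^{D_s\times D_{s-1}d}$ with orthonormal rows, define multilinear maps by
$u_0=1$ and
\[
 z_s(x^1,\dots,x^s)=u_{s-1}(x^1,\dots,x^{s-1})\otimes x^s,\qquad u_s=W_sz_s .
\]
With $W_0=S_0=1$, also define
\begin{equation}\label{eq:S}
 S_s(x^1,\dots,x^s)=\big(W_{s-1}S_{s-1}W_{s-1}^\top\big)\otimes\big(x^sx^{s\top}+I_d\big).
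\end{equation}
This is the second moment matrix of $z_s$ when an independent standard normal
vector is added to each argument.

\smallskip\noindent\textbf{(b) Test.}
Put
\[
 F_s(x^1,\dots,x^{2s})=\tr\big\{S_s(x^1,\dots,x^s)\,S_s(x^{s+1},\dots,x^{2s})\big\},
\]
and let $a_s=\one\{F_s(X^1,\dots,X^{2s})\le64^tDd\}$. The pair is accepted if
$a=\prod_{s\le t}a_s$ equals one.

\smallskip\noindent\textbf{(c) Training.}
Both $z_s$ and $a_s$ depend only on $W_1,\dots,W_{s-1}$. For $s=1,\dots,t$,
sample $N$ new pairs of responses uniformly with replacement. Let
$\widehat M_s$ be the symmetric part of the average of
\begin{equation}\label{eq:Mhat}
 a_s\;z_s(X^{2t+1},\dots,X^{2t+s})\;z_s(X^{3t+1},\dots,X^{3t+s})^\top .
\end{equation}
The rows of $W_s$ are eigenvectors for the $D_s$ largest eigenvalues of
$\widehat M_s$.

\smallskip\noindent\textbf{(d) Averaging.}
Sample $N$ further responses as partners. For each response $j$, find the
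smallest scale at which it accepts at least $N/(2K)$ partners, and let
$\widehat\mu_j$ be the average of their last views. If there is no such scale,
put $\widehat\mu_j=x_j^1$.

\smallskip
These steps take time $m2^{O(t)}$. To analyze them, call a uniformly random
index together with a fresh copy of its views a \emph{draw}. Sampled responses
behave as independent draws unless an index is repeated.

\begin{proposition}\label{prop:test}
Fix a scale $R$, train the test on independent draws, and apply it to a new pair
of independent draws. Let $A=2^{21}$. Conditionally on the training sample:
\begin{enumerate}
\item[(a)] given any indices with $\norm x\le1$, the pair is accepted with
probability at least $1-2^{-t}$;
\item[(b)] outside a set of training samples of probability $2^{-t}$,
\[
 \E\big[a\inner{v,x}^2\,\one\{|\inner{v,x}|>A\}\big]\le4^{-t}
 \qquad\text{for all unit vectors }v.
\]
\end{enumerate}
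\end{proposition}

The test may accept distant pairs. By (b), however, their differences cannot
line up in a common direction, and this is all that averaging requires.

\subsection{Statistical query estimators}

Suppose the columns of $\boldsymbol\Theta$ are drawn independently from a
distribution $\Pi$, and let $P$ be the resulting law of one response. A
\emph{$(Q,k)$-query estimator} receives a target response $y$ in full and
estimates its parameter $\theta\sim\Pi$. It learns about the other responses
through at most $Q$ adaptive queries. A query is a function $\phi$ of $k$
responses with values in $[-1,1]$, and an oracle answers it with any number
within $1/Q$ of $\E_{P^{\otimes k}}\phi$. Randomization and all other computation
are free. The risk is the largest value of $\E\cL(\theta,\widehat\theta)$ over
valid oracles.

This is the model of \citet{Kearns}, extended to queries of several observations
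\citep{FG} that may depend on the target. We allow these extensions because the
estimator of Section~\ref{sec:alg} uses averages over pairs and averages that
depend on the target.

\section{Theoretical Justifications}\label{sec:theory}

\subsection{Technical conditions}

\begin{condition}\label{cond:views}
Each response provides $L=4t$ views at a known noise level $\sigma$, and the
views of different responses are independent.
\end{condition}

\begin{condition}\label{cond:count}
The responses follow a fixed count family \eqref{eq:count}. The design is
$\mathbf X=I_n$ and $\mathbf Z$ is absent, so that
$\boldsymbol\Theta=\mathbf B$. The integer $T$ satisfies
\[
 \log^3(Kn)\le T\le\min\{n^{1/8},K^{1/40}\}.
\]
\end{condition}

Condition~\ref{cond:views} is used for the upper bound. It involves only second
moments, and the noise distribution may differ among responses.
Condition~\ref{cond:count} is used for the lower bound, where $T$ is the order of
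the total count of a response. Since $T$ is much smaller than $n$, most counts
are zero, as when an uncommon species is recorded on a fine grid.

\subsection{An oracle bound for every coefficient matrix}

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0$ and $C$ with the following property. Let
$K\ge2$, $0<\varepsilon\le1/2$ and $t=\lceil C_0\log(Kd/\varepsilon)\rceil$.
Assume Condition~\ref{cond:views} and $m\ge(Kd/\varepsilon)^C$. For every
$\mathbf M$, the estimator of Section~\ref{sec:alg} runs in time
$m(Kd/\varepsilon)^C$, and
\begin{equation}\label{eq:oracle}
 \norm{\widehat\mu_j-\mu_j}^2\le C\big\{\rho_j(K)^2+\sigma^2\log(Kd/\varepsilon)\big\}
\end{equation}
holds for all $j$ outside a random set of expected size at most $\varepsilon m$.
\end{theorem}

For example, take $\varepsilon=K^{-2}$. If $m/K$ columns lie close together,
almost all of them are estimated accurately, regardless of the remaining
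columns. Summing over columns gives a risk bound.

\begin{corollary}\label{cor:risk}
Consider normal responses with known variance $\sigma^2$, or Poisson responses
whose means are at most a known $\sigma^2$. If $K\ge2$ and $m\ge(Kd)^C$, there
is a polynomial-time estimator such that, for every $\mathbf M$ in the model,
\begin{equation}\label{eq:risk}
 \E\norm{\widehat{\mathbf M}-\mathbf M}_F^2\le C\big\{\gamma_K(\mathbf M)+m\sigma^2\log(Kd)\big\}.
\end{equation}
If the Poisson means lie in a known interval $[\sigma^2/\Lambda,\sigma^2]$, the
average risk per response in the loss $\cL$ is at most
$C\Lambda\{\gamma_K(\mathbf M)/(m\sigma^2)+\log(Kn)\}$.
\end{corollary}

For normal responses, \eqref{eq:risk} is the minimax order over
$\{\gamma_K(\mathbf M)\le\gamma\}$ when $\log_2K\le d\le K^{O(1)}$ and
$\gamma\le md\sigma^2$. Indeed, an entry equal to $\pm b$ with a random sign has
Bayes risk at least $cb^2$ if $b\le\sigma$. Independent entries $\pm\sigma$ in
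$\lfloor\log_2K\rfloor$ rows thus force risk $cm\sigma^2\log K$, and independent
entries $\pm\sqrt{\gamma/(md)}$ in all rows force risk $c\gamma$.

\subsection{A barrier for rare counts}

The Poisson bound contains the ratio $\Lambda$ between the largest and smallest
variances. The next theorem shows that query estimators cannot avoid a
polynomial dependence on this ratio, even when the dispersion tends to zero.

\begin{theorem}\label{thm:lower}
Assume Condition~\ref{cond:count}, with $n$ larger than a constant depending on
the family. There are distributions $\Pi_\xi$ on $[-\log n,0]^n$, indexed by
$\xi\in\{-1,1\}^n$ and each having $K$ centers in
$\{\log(T/n),\log(3T/n)\}^n$, with the following properties. The constants
depend only on the family.
\begin{enumerate}
\item[(a)] For every $\theta$ in the support of $\Pi_\xi$, the law of the whole
response has Kullback--Leibler divergence at most $1/T$ from its law under one of
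the centers. Moreover, $\E\gamma_K(\mathbf B)/m\le(\log n)^2/T$.
\item[(b)] If $m\ge nK$, an estimator that does not know $\xi$ has average risk
at most $C\log K$ per response.
\item[(c)] Put
\[
 Q=n^{\log K/(1000\log T)} .
\]
Every $(Q,k)$-query estimator with $k\le n^{1/8}$ has risk at least $cT$ under
some $\Pi_\xi$.
\item[(d)] In the Poisson case, if every column is replaced by its center and
$m\ge(Kn)^C$, a polynomial-time estimator that does not know $\xi$ has average
risk at most $C\log(Kn)$ per response.
\end{enumerate}
\end{theorem}

Take $K=n$ and $T=\lfloor n^{\alpha}\rfloor$ with a fixed $0<\alpha\le1/40$.
Then $Q\ge n^{1/(1000\alpha)}$. Hence every polynomial query budget leaves a risk
that is a positive power of $n$, although $O(\log n)$ is attainable. With $T$ of
order $\log^3n$, even the budget $n^{c\log n/\log\log n}$ does not reach the
statistical rate.

The reason for the difference between the families is as follows. The centers
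enter the moments of low order only through small biases. For rare counts, the
laws of one entry under two centers differ by $O(T/n)$ in total variation. This
difference can be imitated by occasionally giving the entry a much larger mean
that is still close to zero. Suitably correlated changes of this kind cancel the
biases. For normal responses with the same signal strength, the total variation
distance per entry is of order $\sqrt{T/n}$, and Theorem~\ref{thm:upper} shows
that no small perturbation can hide the groups.

\section{Discussion}\label{sec:disc}

With sufficiently many normal responses, within-group dispersion costs an
efficient estimator no more, up to a constant, than it costs statistically. With
rare counts, a statistically negligible dispersion can defeat every estimator of
polynomial query complexity. A computational theory of generalized homogeneity
pursuit must therefore distinguish among response types, or control the
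within-group ratios of variances.

Our results have several limits. The exponents in Theorem~\ref{thm:upper} are far
too large for practice, so we report no simulations. The estimator does not use
sparsity or low rank to reduce the required number of responses. Independence
across responses excludes the multinomial logistic model. The lower bound is
proved for query estimators and a saturated design, and not for all
polynomial-time algorithms. We do not give an upper bound matching the exponent
of $Q$.

\appendix

\section{Proof of Proposition~\ref{prop:test}}

We write $z_s(x)$, $u_s(x)$, $S_s(x)$ and $F_s(x)$ when all arguments equal $x$,
and $z_s(X)$ and $F_s(X)$ when they are distinct views. Since each $W_s$ has
orthonormal rows, induction in \eqref{eq:S} gives $S_s\succeq I$ for all
arguments, so $F_s>0$. Conditionally on the indices of the pair, it also gives
\begin{equation}\label{eq:order}
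 z_s(x)z_s(x)^\top\preceq\E z_s(X)z_s(X)^\top\preceq S_s(x)\preceq(1+\norm x^2)^sI .
\end{equation}

\begin{lemma}\label{lem:ratio}
If $X^1,\dots,X^{2s}$ are independent with mean $x$ and covariance at most
$I_d$, then $\E F_s(X)\le4^sF_s(x)$ and $\E[1/F_s(X)]\le16^s/F_s(x)$.
\end{lemma}

\begin{proof}
The function $F_s$ is the mean square of a scalar multilinear form after
standard normal vectors are added to its arguments. As a function of any one
argument, it therefore equals $G(x)=x^\top Vx+\tr V$, where $V\succeq0$ is
nonzero and depends on the other arguments. Write that argument as $X=x+e$. Then
$\E G(X)\le G(x)+\tr V\le2G(x)$. Also $G(x)\le2G(X)+2e^\top Ve$ and
$G(X)\ge\tr V$, so
\[
 \E\frac{G(x)}{G(X)}\le2+\frac{2\,\E e^\top Ve}{\tr V}\le4 .
\]
Replace the $2s$ arguments by $x$ one at a time, conditioning on the others.
\end{proof}

\noindent\emph{Part (a).} The matrix $S_s$ has at most $Dd$ rows. If
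$\norm x\le1$, then \eqref{eq:order} gives $F_s(x)\le4^sDd$, so
$\E F_s(X)\le16^tDd$. By Markov's inequality, the pair is rejected with
probability at most $t4^{-t}\le2^{-t}$.

\smallskip\noindent\emph{Part (b).} Condition on $W_1,\dots,W_{s-1}$. Since
$a_s\le64^tDd/F_s(X)$, Lemma~\ref{lem:ratio} gives
\begin{equation}\label{eq:Gamma}
 \E[a_sF_s(x)]\le\Gamma:=2^{10t}Dd\le2^{34t},
\end{equation}
whatever the distribution of $x$. Let $M_s=\E[a_sz_s(x)z_s(x)^\top]$. By
\eqref{eq:order}, $\norm{z_s(x)}^2\le\norm{S_s(x)}_F=F_s(x)^{1/2}$. Hence
$\tr M_s\le\sqrt\Gamma\le2^{17t}$. Every eigenvalue of $M_s$ after the largest
$D$ is therefore at most $2^{17t}/D=2^{-6t}$.

Given the indices, the three factors in \eqref{eq:Mhat} are independent, so
$\E\widehat M_s=M_s$. By \eqref{eq:order} and \eqref{eq:Gamma},
\[
 \E\norm{\widehat M_s-M_s}_F^2\le\frac{\E[a_s\{\tr S_s(x)\}^2]}{N}
 \le\frac{Dd\,\Gamma}{N}\le2^{-14t}.
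\]
Thus $\norm{\widehat M_s-M_s}_{\rm op}\le2^{-6t}$ for all $s\le t$, except with
probability $t4^{-t}\le2^{-t}$. Work on this event and put
$P_s=I-W_s^\top W_s$. Weyl's inequality gives
$P_sM_sP_s\preceq3\cdot2^{-6t}I$.

Fix a unit vector $v$, and note that $\norm{z_s(v)}\le1$. Put
\[
 \zeta=\inner{v,x},\qquad U_s=\inner{u_s(v),u_s(x)},\qquad E_s=\inner{P_sz_s(v),z_s(x)}.
\]
Then $U_0=1$ and $\zeta U_{s-1}=\inner{z_s(v),z_s(x)}=U_s+E_s$. For
$\zeta\ne0$, this telescopes to
\[
 \zeta=\zeta^{1-t}U_t+\sum_{s=1}^t\zeta^{1-s}E_s .
\]
Since $a\le a_s$, we have $\E[aE_s^2]\le3\cdot2^{-6t}$ and
$\E[aU_t^2]\le\tr M_t\le2^{17t}$. Minkowski's inequality and $t\ge2$ now give
\[
 \big(\E[a\zeta^2\one\{|\zeta|>A\}]\big)^{1/2}
 \le A^{1-t}2^{17t/2}+\sqrt3\,t\,2^{-3t}\le(1+\sqrt3)4^{-t}\le2^{-t}.
\]
This proves (b).\qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:risk}}

\subsection{Proof of Theorem~\ref{thm:upper}}

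It suffices to show that \eqref{eq:oracle} fails with probability at most
$\varepsilon$ for a uniformly random target index $I$. The algorithm samples
$2^{O(t)}$ indices. If $C$ is large, these indices and $I$ are distinct except
with probability $\varepsilon/2$. At this cost we may assume that the target, the
training responses and the partners are independent draws.

\smallskip\noindent\emph{Step 1: bias of the accepted partners.}
Fix a scale $R$ and a trained test that satisfies
Proposition~\ref{prop:test}(b). Let $\cD$ be the target draw, and let $\cD'$ be a
partner draw with index $J$. Summing (b) over a basis gives
\begin{equation}\label{eq:second}
 \E\big[a\norm{\mu_J-\mu_I}^2\big]\le(A^2+1)dR^2 .
\end{equation}
Define $p=\E[a\mid\cD]$ and $b=\E[a(\mu_J-\mu_I)\mid\cD]$. Let $v(\cD)$ be a unit
vector with $\inner{v(\cD),b}=\norm b$. Write $\rho_j=\rho_j(K)$, and consider
the event
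\[
 \mathcal E(\cD,\cD')=\big\{a=1,\ \inner{v(\cD),\mu_J-\mu_I}>AR+4\rho_I\big\}.
\]
The direction depends on the target, so (b) does not apply directly.

Go through the columns in increasing order of $\rho_j$. Keep $j$ if the index set
$\{l:\norm{\mu_l-\mu_j}\le\rho_j\}$ is disjoint from the sets of all columns kept
so far. At most $K$ columns are kept, and each $\mu_i$ is within $2\rho_i$ of a
kept column. Assigning $i$ to such a column partitions the indices into at most
$K$ cells. Within a cell,
\begin{equation}\label{eq:cell}
 \norm{\mu_i-\mu_l}\le4\max(\rho_i,\rho_l).
\end{equation}

Let $\widetilde\cD$ be another independent draw, with index $\widetilde I$. Apply
the Cauchy--Schwarz inequality over the cells and over $\cD'$, and then use the
symmetry between $\cD$ and $\widetilde\cD$. This yields
\[
 \PP(\mathcal E)^2\le2K\,\PP\big\{\mathcal E(\cD,\cD'),\ \mathcal E(\widetilde\cD,\cD'),\
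 I\text{ and }\widetilde I\text{ share a cell},\ \rho_I\le\rho_{\widetilde I}\big\}.
\]
On the last event the pair $(\cD,\cD')$ is accepted, and \eqref{eq:cell} gives
$\inner{v(\widetilde\cD),\mu_J-\mu_I}>AR$. The direction $v(\widetilde\cD)$ is
independent of that pair. Proposition~\ref{prop:test}(b) therefore gives
$\PP(\mathcal E)^2\le2K4^{-t}$. It follows that
\begin{equation}\label{eq:bias}
 \norm b\le p\,(AR+4\rho_I)+e,\qquad
 e=\E\big[\one_{\mathcal E}\norm{\mu_J-\mu_I}\,\big|\,\cD\big],
\end{equation}
where $\E e\le CK^{1/4}\sqrt d\,2^{-t/2}R$ by \eqref{eq:second} and the
Cauchy--Schwarz inequality.

\smallskip\noindent\emph{Step 2: sampling errors.}
Let $\widehat p$ and $\widehat b$ be the averages of $a$ and $a(x_J^L-\mu_I)$
over the $N$ partners. The test does not use the last view, so these are unbiased
for $p$ and $b$ given $\cD$. By \eqref{eq:second},
$\E(\widehat p-p)^2\le1/N$ and $\E\norm{\widehat b-b}^2\le(A^2+2)dR^2/N$.

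Apply Markov's inequality, Proposition~\ref{prop:test} and a union bound over the
$t+1$ scales. Except with probability $C(t+1)K^2d\,2^{-t/2}$, we have
$\norm{x_I^1-\mu_I}\le2^tR_0$, and at every scale each of the four quantities
\[
 e/R,\qquad|\widehat p-p|,\qquad\norm{\widehat b-b}/R,\qquad
 \PP\big(\norm{\mu_J-\mu_I}\le R,\ a=0\mid\cD\big)
\]
is at most $1/(4K)$. The exceptional probability is at most $\varepsilon/2$ if
$C_0$ is large.

\smallskip\noindent\emph{Step 3: the selected scale.}
On this event, every scale $R\ge\rho_I$ has $p\ge3/(4K)$, and hence
$\widehat p\ge1/(2K)$. If no scale is selected, then
$\rho_I>2^tR_0\ge\norm{x_I^1-\mu_I}$, and \eqref{eq:oracle} holds. Otherwise the
selected scale satisfies $R\le\max(R_0,2\rho_I)$, $\widehat p\ge1/(2K)$ and
$p\le3\widehat p/2$. By \eqref{eq:bias},
\[
 \norm{\widehat\mu_I-\mu_I}=\norm{\widehat b}/\widehat p\le\tfrac32(AR+4\rho_I)+R .
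\]
Since $R_0^2=8t\sigma^2$, this proves \eqref{eq:oracle}.\qed

\subsection{Proof of Corollary~\ref{cor:risk}}

Let $\widetilde\mu_j$ be $\mathbf U^\top y_j$ in the normal case, and the vector
of counts truncated to $[0,\sigma^2]$ in the Poisson case. The error of a
truncated count has fourth moment at most
$\min(\sigma^8,\sigma^2+3\sigma^4)\le4\sigma^4$. Thus
$\E\norm{\widetilde\mu_j-\mu_j}^4\le4d^2\sigma^4$ in both cases.

Apply Theorem~\ref{thm:upper} with $K'=Kd^2$ in place of $K$ and with
$\varepsilon=1/(2d^2)$. Output $\widehat\mu_j$ if
$\norm{\widehat\mu_j-\widetilde\mu_j}\le d\sigma$, and output $\widetilde\mu_j$
otherwise. When $\norm{\widetilde\mu_j-\mu_j}>d\sigma/2$, the error is at most
$3\norm{\widetilde\mu_j-\mu_j}$. By the fourth moment bound, this case
contributes at most $C\sigma^2$ per column to the risk. In the other case, the
error is at most $\min\{\norm{\widehat\mu_j-\mu_j},3d\sigma/2\}$.

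Take a partition that attains $\gamma_K(\mathbf M)$. Its groups of size less than
$2m/K'$ contain at most $2m/d^2$ columns. These columns and the exceptional
columns of Theorem~\ref{thm:upper} contribute at most $Cm\sigma^2$. Let $G$ be any
other group, with center $c_G$ and sum of squares $\gamma_G$. At least half of its
columns are within $(2\gamma_G/|G|)^{1/2}$ of $c_G$. Hence
$\rho_j(K')\le\norm{\mu_j-c_G}+(2\gamma_G/|G|)^{1/2}$ for $j\in G$, and
$\sum_{j\in G}\rho_j(K')^2\le6\gamma_G$. Summing \eqref{eq:oracle} proves
\eqref{eq:risk}.

For the last claim, truncate each estimated mean to $[\sigma^2/\Lambda,\sigma^2]$.
Poisson laws with means $h$ and $h'$ satisfy
$H^2\le(\sqrt h-\sqrt{h'})^2\le(h-h')^2/h$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

The notation in this appendix is separate from that of the previous two.
Constants may depend on the family. Since $n$ is large, so are $T$ and $K$. Put
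\[
 \lambda=\frac Tn,\qquad r=\Big\lfloor\frac{\log K}{40\log T}\Big\rfloor\ge1,\qquad
 q=\frac{f_{3\lambda}+f_\lambda}2,\qquad\Delta=\frac{f_{3\lambda}-f_\lambda}2 .
\]
Then $f_{\lambda(2+s)}=q+s\Delta$ for $s=\pm1$, and $|\Delta|\le q$. Because
$w_0>0$, the map $h\mapsto f_h$ is analytic near zero with values in $\ell_1$.
This gives the first of the bounds
\begin{equation}\label{eq:basic}
 \norm\Delta_1\le C\lambda,\qquad H^2(f_\lambda,f_{3\lambda})\ge c\lambda ,
\end{equation}
and the second follows from the term $y=1$.

\subsection{Imitating the signal with larger means}

\begin{lemma}\label{lem:imitate}
Let $\kappa=2T^7/n$. There are finitely supported probability measures $\nu_+$
and $\nu_-$ on $[T^{-5}/4,T^{-3}]$ whose mixtures
$\int f_h\,d\nu_\pm(h)=q'\pm\Delta'$ satisfy
$\norm{\Delta'-\Delta/\kappa}_1\le T^{-3T/2}$.
\end{lemma}

\begin{proof}
The interval $[0,T^{-3}]$ contains $\lambda$ and $3\lambda$. Let $h_1,\dots,h_T$
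be its Chebyshev nodes of the first kind. The smallest is
$T^{-3}\sin^2(\pi/(4T))\ge T^{-5}/4$. Let $\ell_1,\dots,\ell_T$ be the Lagrange
polynomials, and put $v_u=\{\ell_u(3\lambda)-\ell_u(\lambda)\}/2$. Then
$\sum_uv_u=0$.

We use two classical facts \citep{Rivlin}. First,
$\sum_u|\ell_u|\le1+(2/\pi)\log T\le T$ on the interval. Second, by Markov's
inequality for polynomials, a polynomial $G$ of degree at most $T$ on an interval
of length $l$ satisfies $\max|G'|\le2T^2l^{-1}\max|G|$. Applying these facts to
$G=\sum_u\operatorname{sign}(v_u)\ell_u$ gives
$\sum_u|v_u|\le2\lambda T^6=\kappa\le1$.

On the interval, $f_h$ differs in $\ell_1$ from its Taylor polynomial of degree
$T-1$ by at most $C(CT^{-3})^T\le T^{-2T}$. Interpolation is exact for that
polynomial, so
\[
 \Big\|\Delta-\sum_uv_uf_{h_u}\Big\|_1\le2T^{-2T}.
\]
Let $\nu_\pm$ give mass $(|v_u|\pm v_u)/\kappa$ to $h_u$, and add the remaining
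mass $1-\sum_u|v_u|/\kappa$ at $h_1$. Then
$\Delta'=\kappa^{-1}\sum_uv_uf_{h_u}$. The claim follows because
$2/\kappa\le n\le T^{T/2}$.
\end{proof}

\subsection{Construction and proof of (a), (b) and (d)}

Fix $s^1,\dots,s^K\in\{-1,1\}^n$ such that the averages
$a_S=K^{-1}\sum_gs^g_S$ satisfy
\[
 |a_S|\le K^{-1/3}\qquad\text{for }1\le|S|\le r .
\]
Such vectors exist. By Hoeffding's inequality, independent uniform signs fail
with probability at most $2(n+1)^r\exp(-K^{1/3}/2)$, which is less than one
because $r\log(n+1)\le T\le K^{1/40}$.

Set $b_\emptyset=1$, set $b_S=0$ for $|S|>r$, and define the remaining
coefficients recursively by
\begin{equation}\label{eq:inverse}
 \sum_{S'\subseteq S}b_{S'}\,a_{S\setminus S'}=0\qquad\text{for }1\le|S|\le r .
\end{equation}
Since $2^{r+1}K^{-1/3}\le1$, induction gives $|b_S|\le2K^{-1/3}$ for
$S\ne\emptyset$.

Put $\eta=1/(nT)$ and $\varrho=\kappa(1-\eta)/\eta\le2T^8$. For
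$U\subseteq\{1,\dots,n\}$ and $\omega\in\{-1,1\}^U$, define
\[
 \pi_U(\omega)=\sum_{S\subseteq U}\varrho^{|S|}\,b_S\,\xi_S\,\omega_S .
\]
If $|U|\le T$, then
\[
 |\pi_U-1|\le2K^{-1/3}\sum_{u=1}^r(2T^9)^u\le4K^{-1/3}T^{10r}\le4K^{-1/12}\le1 .
\]
In this case $\pi_U$ is a probability density with respect to uniform signs. For
arbitrary $U$, we have $|\pi_U-1|\le2K^{-1/3}(2T^8)^r2^{|U|}\le2^{|U|}$.

A column $\theta=(\log h_i)_{i\le n}$ from $\Pi_\xi$ is generated as follows.
\begin{enumerate}
\item Choose a group $g$ uniformly from $\{1,\dots,K\}$, and start from its
center $h_i=\lambda(2+\xi_is_i^g)$.
\item Independently, form a set $U$ by including each coordinate with probability
$\eta$.
\item If $|U|\le T$, draw $\omega$ with density $\pi_U$. For each $i\in U$,
replace $h_i$ by an independent draw from $\nu_{\omega_i}$. If $|U|>T$, change
nothing.
\end{enumerate}

All $h_i$ lie in $[1/n,1]$. A changed coordinate increases to at most $T^{-3}$,
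and the denominator in \eqref{eq:count} is increasing in $h$. Such a coordinate
therefore contributes at most $CT^{-3}\log n$ to the divergence from the center.
At most $T$ coordinates change, so the total is at most $1/T$. Each changed
natural parameter moves by at most $\log n$, and $\E|U|=1/T$. This proves (a).

For (b), we use the following result \citep{Birge,BB}. Given independent
observations with arbitrary laws $P_e$ and a finite set $\mathcal M$ of at least
two candidate product laws, there is an estimator in $\mathcal M$ with
\[
 \E\sum_eH^2(P_e,\widehat P_e)\le
 C\Big\{\min_{P'\in\mathcal M}\sum_eH^2(P_e,P'_e)+\log|\mathcal M|\Big\}.
\]
Apply it conditionally on $\mathbf B$. Let $\mathcal M$ consist of the matrices
with entries in $\{\log\lambda,\log3\lambda\}$ and at most $K$ distinct columns.
Then $|\mathcal M|\le2^{nK}K^m$, and the minimum is at most $m/T$ by (a). This
proves (b). Part (d) is Corollary~\ref{cor:risk} with $\sigma^2=3\lambda$,
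$\Lambda=3$ and zero dispersion.

\subsection{Cancellation of the terms of low order}

Let $P_\xi$ be the law of one response, and put
\[
 \bar q=(1-\eta)q+\eta q',\qquad P_0=\bar q^{\otimes n},\qquad
 \psi_S(y)=\prod_{i\in S}\frac{\Delta(y_i)}{\bar q(y_i)} .
\]
Under $P_0$, the functions $\psi_S$ are orthogonal and
$\E\psi_S^2=\chi^{|S|}$, where
$\chi=\sum_y\Delta(y)^2/\bar q(y)\le2\norm\Delta_1\le C\lambda$.

\begin{lemma}\label{lem:cancel}
There are numbers $A_S$, not depending on $\xi$, such that $A_\emptyset=1$,
$A_S=0$ for $1\le|S|\le r$, and $|A_S|\le2^{|S|}$, and such that the signed
measure $\widetilde P_\xi=P_0\sum_S\xi_SA_S\psi_S$ satisfies
$\norm{P_\xi-\widetilde P_\xi}_1\le2T^{-T}$.
\end{lemma}

\begin{proof}
Define $\widetilde P_\xi$ by making two changes in the construction: use the
weight $\pi_U$ for every $U$, and replace $\Delta'$ by $\Delta/\kappa$. With
$\omega$ uniform, this means
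\[
 \widetilde P_\xi(y)=\E_{g,U,\omega}\Big[\pi_U(\omega)
 \prod_{i\in U}(q'+\omega_i\Delta/\kappa)(y_i)
 \prod_{i\notin U}(q+\xi_is_i^g\Delta)(y_i)\Big].
\]
By Lemma~\ref{lem:imitate}, the sets with $|U|\le T$ contribute at most
$(1+T^{-3T/2})^T-1\le T^{-T}$ to the distance from $P_\xi$. For the other sets,
use $\norm{q'\pm\Delta/\kappa}_1\le2$ and $|\pi_U|\le1+2^{|U|}$. They contribute
at most
\[
 3\,\E\big[4^{|U|}\one\{|U|>T\}\big]\le3\sum_{u>T}\frac{(4/T)^u}{u!}\le T^{-T}.
\]

Now expand the two products. Let $S'\subseteq U$ and $S''\subseteq U^c$ be the
coordinates at which the term containing $\Delta$ is chosen. Averaging over
$\omega$ and $g$ gives the coefficient
$(\varrho/\kappa)^{|S'|}b_{S'}a_{S''}\xi_{S'\cup S''}$. Averaging over $U$ gives
the factor $\eta^{|S'|}(1-\eta)^{|S''|}$, and the law $\bar q$ at every other
coordinate. Since $\eta\varrho/\kappa=1-\eta$, we obtain the stated form with
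\[
 A_S=(1-\eta)^{|S|}\sum_{S'\subseteq S}b_{S'}\,a_{S\setminus S'} .
\]
Its properties follow from \eqref{eq:inverse} and $|a_S|,|b_S|\le1$.
\end{proof}

\begin{lemma}\label{lem:query}
Let $k\le n^{1/8}$, and let $\phi$ be a fixed query of $k$ responses. If
$\xi_1,\dots,\xi_n$ are independent signs with means $e_1,\dots,e_n$, then
\[
 \E_\xi\Big(\int\phi\,d\widetilde P_\xi^{\otimes k}-\int\phi\,dP_0^{\otimes k}\Big)^2
 \le2Q^{-5}\prod_{i=1}^n\big(1+2n^{-1/2}e_i^2\big).
\]
\end{lemma}

\begin{proof}
The density of $\widetilde P_\xi^{\otimes k}$ with respect to $P_0^{\otimes k}$ is
$1+\sum_V\xi_V\Psi_V$. Here $\Psi_V$ is the sum of
$\prod_{l\le k}A_{S_l}\psi_{S_l}(y^l)$ over the tuples $(S_1,\dots,S_k)$ that are
not all empty and have symmetric difference $V$. Terms from distinct tuples are
orthogonal, and a nonzero term has $\sum_l|S_l|\ge r+1$.

Put $z=1/(k\sqrt n)$ and $\delta=4\chi/z$. Then
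$\delta\le CkT/\sqrt n\le n^{-1/5}$, so $\delta^{r+1}\le Q^{-5}$. A coordinate
belongs to an odd number of the sets $S_l$ exactly when it lies in $V$. The even
and odd parts of $(1+z)^k$ are at most $\cosh(kz)$ and $\sinh(kz)$. Consequently,
in $L^2(P_0^{\otimes k})$,
\[
 \norm{\Psi_V}^2\le\delta^{r+1}\cosh(kz)^{n-|V|}\sinh(kz)^{|V|}
 \le2Q^{-5}n^{-|V|/2}.
\]
Write $\inner{\phi,\Psi_V}=n^{-|V|/4}d_V$. Since $|\phi|\le1$, Bessel's
inequality gives $\sum_Vd_V^2\le2Q^{-5}$. The quantity to be bounded is the
quadratic form of the vector $(d_V)$ in the matrix
\[
 \bigotimes_{i=1}^n\begin{pmatrix}1&n^{-1/4}e_i\\n^{-1/4}e_i&n^{-1/2}\end{pmatrix}.
\]
For $n\ge4$, the $i$-th factor has operator norm at most $1+2n^{-1/2}e_i^2$.
\end{proof}

\subsection{Proof of (c)}

Use the oracle that answers $\E_{P_0^{\otimes k}}\phi$ whenever this answer is
valid, and gives the true expectation otherwise. Compare the estimator with its
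\emph{null run}, in which every answer is $\E_{P_0^{\otimes k}}\phi$. The queries
and the output of the null run depend only on the target $y$ and on the internal
randomness.

Draw $\xi$ uniformly. Condition on the group $g$ of the target and on the event
$U=\emptyset$, which has probability at least $1-1/T\ge1/2$. Then the $y_i$ are
independent with law $q$. Given $y$, the $\xi_i$ are independent with means
$e_i=s_i^g\Delta(y_i)/q(y_i)$. By \eqref{eq:basic},
\[
 \E e_i^2\le\E|e_i|=\norm\Delta_1\le C\lambda,\qquad
 \E\prod_i(1+2n^{-1/2}e_i^2)\le e^{CT/\sqrt n}\le2 .
\]
Lemma~\ref{lem:cancel} and $\log Q\le T$ give
$\norm{P_\xi^{\otimes k}-\widetilde P_\xi^{\otimes k}}_1\le4kT^{-T}\le1/(2Q)$.
Apply Lemma~\ref{lem:query} conditionally on $y$ and the internal randomness, and
then apply Markov's inequality. Each answer in the null run is invalid with
probability at most $4Q^{-5}(2Q)^2$. The actual run therefore differs from the
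null run with probability at most $16Q^{-2}$. This is at most $1/12$, because
$Q\ge n^{1/25}$.

Call coordinate $i$ \emph{missed} if its estimated law is at Hellinger distance
at least $H(f_\lambda,f_{3\lambda})/2$ from its true law. By the triangle
inequality, the output of the null run misses coordinate $i$ for at least one of
the two values of $\xi_i$. It therefore misses that coordinate with probability
at least $(1-\E|e_i|)/2\ge1/3$. The actual run misses at least $n/3-n/12=n/4$
coordinates in expectation. Removing the conditioning and using
\eqref{eq:basic}, the risk averaged over $\xi$ is at least
\[
 \frac12\cdot\frac n4\cdot\frac{H^2(f_\lambda,f_{3\lambda})}4\ge cT .
\]
Hence the risk is at least $cT$ for some $\xi$.\qed

\end{document}
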